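\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\Var{\mathrm{Var}}
\def\one{\mathbf{1}}

\begin{document}
\title{Limits to the accuracy of exchangeably weighted pivots for short and long memory linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Nasari and Ould-Haye use random weights to cancel the skewness of a pivot for the mean of a linear process. We find the best accuracy that exchangeable weights can give to the non-Studentized pivot when they lengthen the confidence interval by a bounded factor. The data and the innovations are assumed skewed, and the innovations have finite positive excess kurtosis. With memory parameter $0<d<1/2$, the optimal error of the normal approximation is of order $n^{d-1}$. It is attained by sparse Bernoulli weights, whereas skewness cancelling multinomial weights have error at least of order $n^{2d-1}$. Conditionally on the weights, the optimal order is $n^{d-2/3}$ for $d<1/6$, and the classical $n^{-1/2}$ cannot be improved for $d\ge1/6$. For invertible, non-white, finite moving averages under Cram\'er's condition, the optimal conditional order is $n^{-5/6}$.
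\end{abstract}

\section{Introduction}
The normal approximation to the law of a standardized sample mean is typically in error by $n^{-1/2}$, and the skewness is responsible for this term. Building on Cs\"org\H{o} \textit{et al.} \cite{CNO} and Nasari \cite{N}, Nasari and Ould-Haye \cite{NO} multiply the observations of a linear process by factors $w_i-\theta_n$. The weights $w_i$ are i.i.d. or multinomial, and the window constant $\theta_n$ is chosen to remove the skewness. For i.i.d. weights and geometrically decaying coefficients they derive the error $O(1/n)$ from the work of G\"otze and Hipp \cite{GH}. Under long memory, and conditionally on the weights, they give central limit theorems (CLTs) without rates. It is natural to ask whether some choice of weights is second order accurate in these two cases as well.

For independent data, Klartag and Sodin \cite{KS} showed that most coefficient vectors on the unit sphere give the error $O(1/n)$, even conditionally. Bobkov \textit{et al.} \cite{BCG1,BCG2} obtained upper bounds for uncorrelated data, and lower bounds for the uniform law on the sphere. Such coefficients have a small sum, and so do not give useful intervals for a mean. Hall and Barbour \cite{HB} reversed the Berry--Esseen inequality for sums of independent variables, up to an additive term equal to the sum of the squared variances. In our problem that term is one of the quantities that must be bounded from below. We know of no earlier lower bound that holds for all exchangeable weights under serial dependence.

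In this paper we show that the answer is negative in both cases, and we identify the optimal rates. We assume skewed innovations with finite positive excess kurtosis. The lower bounds cover exchangeable weights with an arbitrary law, depending on $n$ and on the model, provided that the interval is lengthened by a bounded factor in the sense of Theorems \ref{main}, \ref{condL} and \ref{condS}. The matching constructions require the observations to be skewed. Under long memory the optimal error is $n^{d-1}$, and the optimal conditional error is $\min(n^{-1/2},n^{d-2/3})$. For invertible, non-white short memory processes the conditional error is at least of order $n^{-5/6}$ with probability bounded away from zero. Under Cram\'er's condition this is sharp for finite moving averages, and sharp up to $(\log n)^{1/6}$ for geometrically decaying coefficients.

The exponent $d-1$ comes from two competing costs. Suppose that the non-constant part of the weights carries a fraction $\epsilon$ of the variance. Cancelling the skewness then creates a fourth cumulant of order at least $1/(n\epsilon)$. On the other hand, under long memory the central observations are more correlated with the sample mean than those near the ends, and exchangeable weights cannot favor either. The conditional variance therefore fluctuates by $\sqrt\epsilon\,n^{d-1/2}$, which costs $\epsilon n^{2d-1}$. The two costs balance at $\epsilon=n^{-d}$.

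The paper is organized as follows. Section \ref{setting} describes the pivots. Section \ref{reverse} gives a reverse Berry--Esseen inequality for random coefficients, which shows that the two costs cannot offset each other. Sections \ref{uncond} and \ref{cond} treat the unconditional and the conditional CLT. The proofs are in Section \ref{proofs}.

\section{Randomized pivots with exchangeable weights}\label{setting}
Let
\[
X_t=\mu+\sum_{k\ge0}a_k\zeta_{t-k},
\]
where the $\zeta_j$ are i.i.d. with mean $0$ and variance $1$, and put $a_k=0$ for $k<0$. Throughout, we assume that
\[
\E\zeta_1^4<\infty,\qquad \kappa_3:=\E\zeta_1^3\ne0,\qquad \kappa_4:=\E\zeta_1^4-3>0 .
\]
The standardized lognormal innovations simulated in \cite{NO} satisfy these conditions. Write $\gamma_h$ for the autocovariances, $\Gamma=(\gamma_{i-j})_{i,j\le n}$ and $\sigma_n^2=\Var(\sum_{i\le n}X_i)$. We consider two classes of processes.
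\begin{itemize}
\item[(L)] $a_k\sim c_ak^{d-1}$, where $c_a>0$ and $0<d<1/2$.
\item[(S)] $\sum|a_k|<\infty$, $\sum a_kz^k\neq0$ for $|z|=1$, and $\gamma_h\ne0$ for some $h\geq1$.
\end{itemize}
Under (S) we set $d=0$ and, changing the signs of both $a_k$ and $\zeta_j$ if necessary, assume that $\sum a_k>0$. Let $\alpha=\sum a_k^3$, so that $\E(X_1-\mu)^3=\kappa_3\alpha$.

\subsection{The weights}
For a random vector $v\in\mathbb R^n$, independent of the innovations, define
\[
T_v=\sum_{i=1}^nv_i(X_i-\mu).
\]
The classical pivot corresponds to $v=\one/\sigma_n$, where $\one=(1,\dots,1)$. The pivot $T_{n,X,w}(\theta_n)$ of \cite{NO} corresponds to $v_i=(w_i-\theta_n)/D_n$, where $D_n^2$ is the variance of $\sum(w_i-\theta_n)(X_i-\mu)$. This vector is exchangeable, and it stays so if $D_n$ is replaced by any symmetric function of the weights.

Decompose
\begin{equation}\label{dec}
v=R\,\one/\sigma_n+u,\qquad R=\frac{\sigma_n}{n}\sum_iv_i,\qquad\sum_iu_i=0 .
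\end{equation}
The confidence interval $\{\mu:|T_v|\le z\}$ is $1/|R|$ times as long as the classical one. Changing the sign of $v$ alters no confidence bound, although doing so at random makes $T_v$ symmetric. The relevant restriction is therefore that $R$ be positive and bounded away from zero.

With $Z$ standard normal and $\Phi$ its distribution function, the errors of interest are
\begin{align*}
\Delta&=\sup_x|P(T_v\le x)-\Phi(x)|,\\
\Delta^{\pm}&=\sup_{x\geq0}|P(|T_v|\le x)-P(|Z|\le x)|,\\
\Delta^*&=\sup_x|P(T_v\le x\mid v)-\Phi(x)|.
\end{align*}
Here $\Delta^\pm\le2\Delta$ is the largest coverage error of the two-sided intervals, and $\Delta^*$ is random.

Fix $r>0$. Unless stated otherwise, the positive constants $c,C$ depend only on $(a_k)$, the law of $\zeta_1$ and $r$. Statements involving $n$ hold for $n\ge n_0$, where $n_0$ has the same dependence. We write $\|\cdot\|_p$ for the $\ell^p$ norm and $\|\cdot\|=\|\cdot\|_2$.

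\section{A reverse Berry--Esseen inequality}\label{reverse}
For $b\in\ell^2(\mathbb Z)$ let $Y_b=\sum_jb_j\zeta_j$ and
\[
V=\sum_jb_j^2,\quad S_3=\sum_jb_j^3,\quad S_4=\sum_jb_j^4,\quad Q=\min\{1,(V-1)^2+S_4\}.
\]
We have $T_v=Y_{b(v)}$, where $b(v)_j=\sum_{i=1}^nv_ia_{i-j}$, and in this case $V=v^\top\Gamma v$. In the next theorem the errors refer to $Y_b$.

\begin{theorem}\label{rev}
Let $b$ be any random element of $\ell^2(\mathbb Z)$ that is independent of the innovations. Then, with $C$ depending only on the law of $\zeta_1$,
\begin{gather}
\E Q\le C\Delta^\pm,\label{rev1}\\
\big|\E(S_3;V\le2)\big|+\big|\E(V-1;V\le2)\big|\le C\Delta,\label{rev2}\\
\min\{1,|V-1|+|S_3|+S_4\}\le C\Delta^*\quad a.s.\label{rev3}
\end{gather}
\end{theorem}

No moment or smallness condition is imposed on $b$. This is what allows us to optimize over all laws of the weights.

\section{The error of the CLT for randomized linear processes}\label{uncond}
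\begin{theorem}\label{main}
Assume (L).

\noindent(A) Let $v$ be exchangeable with $P(R<r)\le n^{-d}$, or let $v$ have i.i.d. coordinates with $P(R\ge2r)\ge1/2$. Then
\[
\Delta\ge c\,n^{d-1}.
\]
(B) Suppose that $\alpha\neq0$. Let the $w_i$ be i.i.d., equal to $-\mathrm{sgn}(\alpha)$ with probability $n^{-3d}$ and to $0$ otherwise. There is a window constant $\theta_n$ for which $T_{n,X,w}(\theta_n)$ has zero skewness and
\[
\Delta\le C\,n^{d-1}.
\]
Moreover, $P(|R-1|>\delta)=O(n^{d-1})$ for every $\delta>0$.
\end{theorem}

The weights in (B) satisfy the first condition of (A) for every $r<1$. Thus the classical rate can be improved for every $d<1/2$, with no asymptotic loss of length, but second order accuracy is out of reach.

The scheme of \cite{NO} takes multinomial weights, or i.i.d. weights with a fixed law, and requires that
\[
\mathcal H_n(\theta_n):=n^{-1}\,\E\Big(\sum_i(w_i-\theta_n)(X_i-\mu)\Big)^3\longrightarrow0 .
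\]

\begin{corollary}\label{scheme}
Assume (L) and $\alpha\ne0$. Let $w$ be $\mathcal Multinomial(n;1/n,\dots,1/n)$, or i.i.d. with a fixed law having a finite non-zero third central moment. If $\mathcal H_n(\theta_n)\to0$, then $|\theta_n-\E w_1|\asymp n^{-d}$, and for large $n$ the pivot $T_{n,X,w}(\theta_n)$ satisfies
\[
\Delta^\pm\ge c\,n^{2d-1},\qquad P\big(\Delta^*\ge c\,n^{d-1/2}\big)\ge c .
\]
Here the constants may also depend on the law of $w_1$. In contrast, the classical pivot has $\Delta=O(n^{-1/2})$ and $\Delta^\pm=O(1/n)$.
\end{corollary}

\begin{remark}
For these weights, cancelling the skewness worsens the order of $\Delta$ when $d>1/4$. It worsens the orders of $\Delta^\pm$ and $\Delta^*$ for every $d>0$. Also, $\theta_n-\E w_1\to0$, so Corollary 2.1(b) in the arXiv version of \cite{NO} does not hold under long memory.
\end{remark}

The next statement shows that both long memory and exchangeability matter in Theorem \ref{main}.

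\begin{proposition}\label{roles}
(A) Under (S), every $v$ has $\Delta\ge c/n$. In particular, the short memory rate $1/n$ of \cite{NO} cannot be improved for such processes.

\noindent(B) Under (L), for each $r<1$ there are non-random weights, depending on the time index, with $R\ge r$ and $\Delta\le C/n$.
\end{proposition}

\section{The error of the conditional CLT}\label{cond}
The weights are drawn only once, so the accuracy given their realized values is also of interest.

\begin{theorem}\label{condL}
Assume (L).

\noindent(A) If $v$ is exchangeable and $P(|R|\ge r)\ge1/2$, then
\[
P\big(\Delta^*\ge c\min\{n^{-1/2},n^{d-2/3}\}\big)\ge c .
\]
(B) If $\alpha\ne0$, there are exchangeable weights with non-random $R\to1$ and $\Delta^*\le Cn^{d-2/3}$ a.s. They are constant except at one uniformly chosen index.
\end{theorem}

Hence, for skewed data, exchangeable weights can improve the conditional order of accuracy exactly when $d<1/6$.

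\begin{theorem}\label{condS}
Assume (S).

\noindent(A) If $v$ is exchangeable and $P(|R|\ge r)\ge1/2$, then
\[
P\big(\Delta^*\ge c\,n^{-5/6}\big)\ge c .
\]
(B) Suppose that $\alpha\ne0$, that the $a_k$ decay geometrically, and that Cram\'er's condition $\limsup_{t\to\infty}|\E e^{it\zeta_1}|<1$ holds. Let $L$ be the least positive integer with $\sum_{k>L}|a_k|\le n^{-2}$. For each $\epsilon>0$ there are exchangeable weights with non-random $R\to1$ such that, for large $n$,
\[
P\big(\Delta^*>C_\epsilon L^{1/6}n^{-5/6}\big)\le\epsilon .
\]
Here $L=O(\log n)$, and $L$ is bounded for a finite moving average.
\end{theorem}

\begin{remark}
Like the window constant of \cite{NO}, our constructions depend on the coefficients $a_k$. The lower bounds for exchangeable weights do not apply to Studentized pivots. Nor do they apply to division by the conditional standard deviation, which destroys exchangeability.
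\end{remark}

\section{Proofs}\label{proofs}
Let $\phi_b$ be the characteristic function of $Y_b$ for non-random $b$. We repeatedly use $S_3^2\le VS_4$ and $S_4\le V^2$. In particular, $S_4\le4Q$ when $V\le2$. As $x\to0$,
\begin{equation}\label{logphi}
\log\E e^{ix\zeta_1}=-x^2/2-i\kappa_3x^3/6+(\kappa_4/24+o(1))x^4 .
\end{equation}

\subsection*{Proof of Theorem \ref{rev}}
For fixed $K_0\ge2$, (\ref{logphi}) gives, as $t\to0$ and uniformly over $b$ with $V\le K_0$,
\begin{equation}\label{phib}
\phi_b(t)=e^{-Vt^2/2}\big\{1-i\kappa_3S_3t^3/6+(\kappa_4/24+o(1))S_4t^4\big\}.
\end{equation}
Let $U$ have a $C^\infty$ density supported in $[1,2]$. For $0<\tau\le1$ put $t=\tau U$ and
\[
F_1(x)=\E(1-\cos tx),\quad F_2(x)=\E(1-\cos tx)^2,\quad F_3(x)=\E\sin tx .
\]
Each $F_k$ is a constant plus a Schwartz function. Integration by parts bounds $|\E F_k(Y_b)-\E F_k(Z)|$ by $C\Delta$. For the even functions $F_1$ and $F_2$ it gives the bound $C\Delta^\pm$. With constants independent of $\tau$,
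\[
0\le F_1(x)\le2\min(1,\tau^2x^2),\qquad F_2(x)\asymp\min(1,\tau^4x^4).
\]
Let $G=F_2-\lambda F_1$ and
\[
H(V):=\E G(\sqrt VZ)=\E\big[\tfrac32-\lambda-(2-\lambda)e^{-Vt^2/2}+\tfrac12e^{-2Vt^2}\big].
\]
Choose $\lambda$ so that $H'(1)=0$. Explicitly,
\[
\lambda=2\,\E[t^2(e^{-t^2/2}-e^{-2t^2})]\big/\E[t^2e^{-t^2/2}]\in(0,12\tau^2].
\]
We claim that, for a suitable $\tau$ and every non-random $b$,
\begin{equation}\label{cert}
\E G(Y_b)-\E G(Z)\ge cQ .
\end{equation}
Since $\E Y_b^4\le(3+\kappa_4)V^2$, the Paley--Zygmund inequality gives $P(Y_b^2\ge V/2)\ge c$. Hence the left side of (\ref{cert}) is at least
\[
c_1\min(1,\tau^4V^2)-C_1\tau^2\min(1,\tau^2V)-C_1\tau^4,
\]
with $c_1,C_1$ independent of $\tau$. Fix $K_0\geq2$ such that $c_1V^2-C_1V-C_1\ge1$ for $V\ge K_0$. For all small $\tau$, the last display is then at least $\tau^4$ whenever $V\ge K_0$.

For $V\le K_0$ we have, uniformly as $\tau\to0$,
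\[
H''(V)=(\tfrac32+o(1))\tau^4\E U^4,\qquad \E G(Y_b)-H(V)=(\kappa_4/4+o(1))S_4\tau^4\E U^4 .
\]
The second relation is (\ref{phib}) applied at $t$ and $2t$. As $H'(1)=0$ and $\kappa_4>0$, these relations prove (\ref{cert}) for a small $\tau$, which we now fix. Averaging over $b$ gives (\ref{rev1}).

For $V\le2$, (\ref{phib}) and $|S_3||V-1|\le CQ$ give
\[
\E F_3(Y_b)-\E F_3(Z)=c_3S_3+O(Q),\qquad \E F_1(Y_b)-\E F_1(Z)=c_2(V-1)+O(Q),
\]
where $c_3=-\kappa_3\E[t^3e^{-t^2/2}]/6\ne0$ and $c_2=\E[t^2e^{-t^2/2}]/2>0$. For $V>2$ both left sides are $O(Q)$, because $Q=1$. Averaging and using (\ref{rev1}) proves (\ref{rev2}). Finally, (\ref{rev3}) follows from (\ref{rev1}) and (\ref{rev2}) for non-random $b$. $\square$

\subsection*{Auxiliary results}
Put $b^0=b(\one)/\sigma_n$, $B_n=\sum_j(b^0_j)^3$, $g=\Gamma\one/\sigma_n$ and $\hat u=b(u)$. By (\ref{dec}), $b(v)=Rb^0+\hat u$. Under either (L) or (S),
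\begin{equation}\label{facts}
\sigma_n^2\asymp n^{1+2d},\qquad\|b^0\|=1,\qquad\|b^0\|_\infty\le Cn^{-1/2},\qquad B_n\asymp n^{-1/2}.
\end{equation}
Under (S) this holds because $b(\one)$ is bounded and within $o(n)$, in $\ell^1$, of $(\sum a_k)\one_{\{1,\dots,n\}}$.

Under (L) we use the standard relation $\gamma_h\sim c_\gamma h^{2d-1}$ with $c_\gamma>0$ (cf. \cite[Chapter 3]{GKS}), which gives the order of $\sigma_n$. All coordinates of $b(\one)$ are $O(n^d)$, and those with $-2n\le j\le-n$ exceed $cn^d$. At most $2n$ coordinates are negative, and these are bounded. This proves (\ref{facts}). Summing the covariances also gives, uniformly in $1\le i\le n$,
\begin{equation}\label{gi}
\sigma_ng_i=\frac{c_\gamma}{2d}\big(i^{2d}+(n-i)^{2d}\big)+o(n^{2d}),\qquad\sum_{|l|<n}\gamma_l^2=o(n^{2d}).
\end{equation}

Under (S), Wiener's lemma provides an absolutely summable inverse filter. By Young's inequality,
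\begin{equation}\label{wiener}
\|b(y)\|_p\asymp\|y\|_p\qquad(y\in\mathbb R^n,\ p=2,4).
\end{equation}

\begin{lemma}\label{skew}
Assume (L) or (S). There is $\delta_0\in(0,1/2]$ such that, if $R\ge r$, $V\le2$ and $\|\hat u\|\le\delta_0$, then
\[
S_3\ge cn^{-1/2}-\|\hat u\|\min\{\|\hat u\|^2,\,2\sqrt{S_4}\}.
\]
\end{lemma}
\begin{proof}
We have $R\le\sqrt2+\delta_0\le2$. Expand $S_3=\sum(Rb^0_j+\hat u_j)^3$. The first term is at least $r^3B_n$. By (\ref{facts}), the two mixed terms are at most $C\delta_0n^{-1/2}$ in absolute value. Finally, $|\sum\hat u_j^3|\le\|\hat u\|\|\hat u\|_4^2$, where $\|\hat u\|_4^2\le\|\hat u\|^2$ and
\[
\|\hat u\|_4^2\le2\sqrt{S_4}+8\|b^0\|_4^2\le2\sqrt{S_4}+Cn^{-1/2}.
\]
It remains to take $\delta_0$ small.
\end{proof}

Given the multiset of its entries, an exchangeable vector is a uniformly random permutation of a fixed vector. The quantities $R$ and $\|u\|_p$ depend only on this multiset.

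\begin{lemma}\label{swap}
Let $v$ be a uniformly random permutation of a fixed vector. Then $\E\|\hat u\|^2\le2\gamma_0\|u\|^2$. Moreover, with $K^2=\max(1,78/\gamma_0)$:
\begin{itemize}
\item[(a)] under (L), if $\|u\|\ge K$, then $P(|V-1|\ge1)\ge c$;
\item[(b)] under (L), if $|R|\ge r$, then $P\big(|V-1|\ge cn^{d-1/2}\min(1,\|u\|)\big)\ge c$;
\item[(c)] under (S), if $\|u\|^4\ge\sqrt n\,\|u\|_4^4$, then $P\big(|V-1|\ge cn^{-1/2}\|u\|^2\big)\ge c$.
\end{itemize}
\end{lemma}
\begin{proof}
Assume $u\neq0$, the other case being trivial. We have $\E u_i^2=\|u\|^2/n$ and $\E u_iu_j=-\|u\|^2/(n(n-1))$ for $i\ne j$. Thus
\[
\E\|\hat u\|^2=\E u^\top\Gamma u=\|u\|^2(n\gamma_0-\sigma_n^2/n)/(n-1)\le2\gamma_0\|u\|^2 .
\]

We use the familiar symmetrization of a random permutation by independent transpositions. Let $m=\lfloor n/6\rfloor$ and, for $k\le m$,
\[
f_k=\one_{\{k\}}-\one_{\{k+2m\}},\qquad x_k=(u_k-u_{k+2m})/2 .
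\]
Let $\Pi$ be the orthogonal projection onto $\{f_1,\dots,f_m\}^\perp$, and let the $\varepsilon_k$ be independent fair signs, independent of $v$. The vector $v^\varepsilon=\Pi v+\sum\varepsilon_kx_kf_k$ arises from $v$ by swapping some of the pairs, so it has the law of $v$. Given $v$, the variable $W=(v^\varepsilon)^\top\Gamma v^\varepsilon-1$ is a polynomial of degree two in the signs, and
\begin{equation}\label{W2}
\E_\varepsilon W^2=(\E_\varepsilon W)^2+4\sum_kx_k^2(f_k^\top\Gamma\Pi v)^2+4\sum_{k<l}x_k^2x_l^2(f_k^\top\Gamma f_l)^2 .
\end{equation}
Bonami's inequality \cite[Chapter 9]{OD} states that $\E_\varepsilon W^4\le81(\E_\varepsilon W^2)^2$ for such a polynomial. By the Paley--Zygmund inequality,
\begin{equation}\label{PZ}
P(|V-1|\ge y/2)\ge P(\E_\varepsilon W^2\ge y^2)/144\qquad(y>0).
\end{equation}
The three assertions come from the three terms of (\ref{W2}).

Let $D=\sum x_k^2$. Then $D\le\|u\|^2/2$ and $\E D=m\|u\|^2/(2(n-1))\ge\|u\|^2/13$. Consequently
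\begin{equation}\label{D}
P(D\ge\|u\|^2/26)\ge1/13 .
\end{equation}

(a) For large $n$, $f_k^\top\Gamma f_k=2\gamma_0-2\gamma_{2m}\ge\gamma_0$. Hence $\E_\varepsilon W\ge\gamma_0D-1\ge2$ on the event in (\ref{D}), and (\ref{PZ}) applies.

(b) By (a) we may assume that $\|u\|\le K$. Write
\[
f_k^\top\Gamma\Pi v=R(g_k-g_{k+2m})+\nu_k,\qquad\nu_k=\langle h^{(k)},u\rangle,\quad h^{(k)}=\Pi\Gamma f_k .
\]
The function $x^{2d}+(1-x)^{2d}$ is strictly increasing on $[0,1/2]$. Since $k\le n/6$ and $n/3-1\le k+2m\le n/2$, (\ref{gi}) gives $|g_k-g_{k+2m}|\ge cn^{d-1/2}$. It also gives
\[
\|h^{(k)}\|^2\le4\sum_{|l|<n}\gamma_l^2=o(n^{2d}).
\]
The coordinates of $\Gamma f_k$ at $k$ and $k+2m$ are opposite, so $h^{(k)}$ vanishes at both indices. Given $u_k$ and $u_{k+2m}$, the other $n-2$ entries of $u$ are uniformly permuted, and their mean is at most $\sqrt2\|u\|/(n-2)$ in absolute value. The mean and variance formulas for sampling without replacement yield
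\[
\E(\nu_k^2\mid u_k,u_{k+2m})\le\|h^{(k)}\|^2\|u\|^2\Big(\frac2{n-2}+\frac1{n-3}\Big)=o(n^{2d-1})\|u\|^2 .
\]
Therefore $\E\sum x_k^2\nu_k^2\le o(n^{2d-1})K^2\|u\|^2$, uniformly in the fixed vector. On the other hand,
\[
\sum_kx_k^2(f_k^\top\Gamma\Pi v)^2\ge cn^{2d-1}D-\sum_kx_k^2\nu_k^2 .
\]
By (\ref{D}) and Markov's inequality, the right side exceeds $cn^{2d-1}\|u\|^2$ with probability at least $1/14$. Now apply (\ref{PZ}).

(c) Fix $h\geq1$ with $\gamma_h\ne0$. Then $f_k^\top\Gamma f_{k+h}=2\gamma_h-\gamma_{2m+h}-\gamma_{2m-h}\to2\gamma_h$. Choose at least $cn$ disjoint pairs $\{k,k+h\}$ in $\{1,\dots,m\}$, and let $\Xi$ be the sum of $x_k^2x_{k+h}^2$ over these pairs. By (\ref{W2}), $\E_\varepsilon W^2\ge c\,\Xi$.

Each term of $\Xi$ involves four entries of $u$, sampled without replacement. Summing over all quadruples of indices and subtracting the coincidences, we get
\[
16\,\E x_k^2x_{k+h}^2\ge n^{-4}\Big\{4n^2\|u\|^4-4\sum_i\big(nu_i^2+\|u\|^2\big)^2\Big\}\ge\frac{\|u\|^4}{n^2}.
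\]
The last step uses the hypothesis. For large $n$, the mean of a non-negative function of at most eight entries is at most twice its mean under sampling with replacement. Hence
\[
\E\Xi^2\le C\big(\|u\|_4^8/n+\|u\|^8/n^2\big)\le C\|u\|^8/n^2\le C(\E\Xi)^2 .
\]
So $P(\Xi\ge c\|u\|^4/n)\ge c$, and (\ref{PZ}) completes the proof.
\end{proof}

The upper bounds use a standard Fourier argument (compare \cite[Section 2]{KS}). For a fixed $c_*>0$, call $b$ \emph{regular} if $|\phi_b(t)|\le\exp\{-c_*\min(t^2,n)\}$ for all $t$. Put
\[
\Psi_b=\Phi+\tfrac12(V-1)\Phi''-\tfrac16\kappa_3S_3\Phi''' .
\]

\begin{lemma}\label{edge}
For non-random $b$, with $C$ depending also on $c_*$,
\[
\sup_x|P(Y_b\le x)-\Psi_b(x)|\le C\big\{(V-1)^2+S_4+n^{-1}+\one(b\text{ is not regular})\big\}.
\]
\end{lemma}
\begin{proof}
Let $\rho=(V-1)^2+S_4+1/n$. The left side is always at most $C(1+\rho)$, so we may assume that $b$ is regular and $\rho$ is small. The Fourier--Stieltjes transform of $\Psi_b$ is
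\[
\psi_b(t)=e^{-t^2/2}\{1-(V-1)t^2/2-i\kappa_3S_3t^3/6\}.
\]
For $|t|\le\rho^{-1/6}$ we have $|tb_j|\le\rho^{1/12}$, $|S_3t^3|\le\sqrt2$ and $S_4t^4\le1$. On this range, (\ref{logphi}) and Taylor's formula give
\[
|\phi_b(t)-\psi_b(t)|\le C\rho\,(t^4+t^6)e^{-t^2/4}.
\]
By regularity, the integral of $(|\phi_b|+|\psi_b|)/|t|$ over $\rho^{-1/6}\le|t|\le n$ is $O(\rho)$. Esseen's smoothing inequality \cite[XVI.3]{F}, with cut-off $n$, finishes the proof.
\end{proof}

All our constructions have the form
\begin{equation}\label{form}
v=N^{-1}(\one/\sigma_n-sy),\qquad\text{so that}\qquad Nb(v)=b^0-s\,b(y),
\end{equation}
where $s$ and $N$ are constants and $y\in\mathbb R^n$.

\begin{lemma}\label{reg}
Under (L) there are $\delta_1,c_*>0$ such that $b(v)$ is regular whenever $1/2\le N\le2$ and $|s|\|y\|_1\le\delta_1n/\sigma_n$.
\end{lemma}
\begin{proof}
For $l\ge n$ and $1\le i\le n$ we have $a_{i+l}\asymp l^{d-1}$. If $\delta_1$ is small, it follows that
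\[
c_1n^{1/2-d}l^{d-1}\le b_{-l}\le C_1n^{1/2-d}l^{d-1}\qquad(l\ge n).
\]
Choose $t_0$ such that $|\E e^{ix\zeta_1}|\le e^{-x^2/4}$ for $|x|\le t_0$. Let $M$ be the least integer $M\ge n$ with $C_1|t|n^{1/2-d}M^{d-1}\le t_0$. The factors of $\phi_b$ with $M\le l\le2M$ give
\[
|\phi_b(t)|\le\exp\{-cM(tn^{1/2-d}M^{d-1})^2\}.
\]
This equals $e^{-ct^2}$ if $M=n$. If $M>n$, minimality shows that it is at most $e^{-c'n}$.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}
(A) We may assume that $\Delta\le n^{d-1}$. Put $p=P(R<r)$ and $\epsilon=\E\min(1,\|u\|^2)$. Condition on the multiset of weights, apply Lemma \ref{swap}(a) and (b), and use (\ref{rev1}). This gives
\begin{equation}\label{eps}
P(\|u\|\ge K)\le C\Delta,\qquad\epsilon\le p+Cn^{1-2d}\Delta .
\end{equation}

We first show that $p\le n^{-d}$ in the i.i.d. case too. Let $v'$ be an independent copy of $v$, with corresponding value $R'$. The differences $v_i-v_i'$ are independent and symmetric. Chebyshev's inequality, applied given their absolute values, yields
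\[
p/2\le P(|R-R'|\ge r)\le C\,\E\min\{1,n^{2d-1}\|v-v'\|^2\}.
\]
Split $\|v-v'\|^2$ into three sums of at most $\lfloor n/2\rfloor$ terms. Each is stochastically dominated by $\sum_{k\le n/2}(v_{2k-1}-v_{2k})^2$, which is at most $2\|u\|^2$. By (\ref{eps}),
\[
p\le C\,\E\min\{1,n^{2d-1}\|u\|^2\}\le C\big(n^{2d-1}K^2\epsilon+P(\|u\|\ge K)\big)\le Cn^{2d-1}p+C\Delta .
\]
Thus $p\le C\Delta\le n^{-d}$ for large $n$.

In both cases, then, $p+\epsilon\le Cn^{-d}$. Let $\eta=\min(1,\|\hat u\|)+\one(R<r)$. The first assertion of Lemma \ref{swap} and Jensen's inequality give $\E\eta^2\le C(\epsilon+p)\le Cn^{-d}$. On $\{V\le2\}$ we have
\[
S_3\ge cn^{-1/2}(1-\eta/\delta_0)-C\eta\sqrt Q .
\]
Indeed, this follows from Lemma \ref{skew} if $\eta\le\delta_0$, and from $S_3\ge-\sqrt{8Q}$ otherwise. Take expectations over $\{V\le2\}$, and use Theorem \ref{rev} and the Cauchy--Schwarz inequality. Since $P(V>2)\le\E Q\le C\Delta$, we obtain
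\[
C\Delta\ge cn^{-1/2}\big(1-C\Delta-Cn^{-d/2}\big)-C\sqrt{n^{-d}\Delta}.
\]
As $\Delta\le n^{d-1}=o(n^{-1/2})$, this forces $n^{-d}\Delta\ge c/n$.

(B) Let $\pi_n=n^{-3d}$. In (\ref{form}) take
\[
y_i=|w_i|-\pi_n,\qquad s=\lambda n^{d-1/2},\qquad N^2=1+s^2n\pi_n(1-\pi_n)\gamma_0 .
\]
Then $\E V=1$. By (\ref{facts}),
\[
\sqrt n\,N^3\,\E S_3=\sqrt n\,B_n+O(\lambda^2n^{-d})-\lambda^3\alpha(1-\pi_n)(1-2\pi_n).
\]
So $\E S_3=0$ for a bounded, non-zero $\lambda=\lambda_n$ with the sign of $\alpha$. For this choice $v_i=(|s|/N)(w_i-\theta_n)$ with a constant $\theta_n$. Hence $T_v=T_{n,X,w}(\theta_n)$, and $\E T_v^3=\kappa_3\E S_3=0$. Moreover,
\[
s^2n\pi_n=O(n^{-d}),\qquad s^4n\pi_n=O(n^{d-1}),\qquad N\to1 .
\]
Since $\E y_i^4\le\pi_n$,
\[
\E S_4\le C\Big\{\|b^0\|_4^4+s^4n\Big(\pi_n\sum_ka_k^4+3\pi_n^2\gamma_0^2\Big)\Big\}=O(n^{d-1}).
\]
Next, $N^2V=1-2s\langle g,y\rangle+s^2y^\top\Gamma y$. By (\ref{gi}),
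\[
\Var(V)\le C\Big\{s^2n\pi_n\,n^{2d-1}+s^4n\pi_n+s^4n\pi_n^2\sum_{|l|<n}\gamma_l^2\Big\}=O(n^{d-1}).
\]
Finally, let $\xi=(s\sigma_n/n)\sum y_i$. Then $NR=1-\xi$ and $\E\xi^2=O(n^{d-1})$, which proves the assertion about $R$. Also
\[
|s|\|y\|_1\sigma_n/n\le|\xi|+2|s|\pi_n\sigma_n=|\xi|+O(n^{-d}).
\]
By Lemma \ref{reg}, $b(v)$ is regular outside an event of probability $O(n^{d-1})$. Since $\E\Psi_b=\Phi$, averaging Lemma \ref{edge} gives $\Delta=O(n^{d-1})$. $\square$

\subsection*{Proof of Corollary \ref{scheme}}
Take $\mu=0$, and write $\Sigma=\sum X_i$ and $m_n=\E w_1-\theta_n$. For i.i.d. weights with central moments $\mu_2,\mu_3$,
\[
n\mathcal H_n(\theta_n)=m_n^3\,\E\Sigma^3+3m_n\mu_2\,\E\Big(\Sigma\sum_iX_i^2\Big)+\mu_3\,\E\sum_iX_i^3 .
\]
For multinomial weights, $\sum(w_i-1)X_i$ is a sum of $n$ independent draws from the values $X_i-\bar X$. The same formula then holds with $\mu_2=\mu_3=1$, and with $X_i-\bar X$ in place of $X_i$ in the two sums over $i$.

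We have $\E\Sigma^3=\kappa_3\sigma_n^3B_n$, where $\sigma_n^3B_n\asymp n^{1+3d}$. Also $\E(\Sigma X_i^2)=\kappa_3\sigma_n\sum_jb_j^0a_{i-j}^2=O(n^d)$ and $\E\bar X^4\to0$. With $z_n=m_nn^d$, both cases therefore give
\[
\mathcal H_n(\theta_n)=\kappa_3\beta_nz_n^3+O(|z_n|)+\mu_3\kappa_3\alpha+o(1),\qquad\beta_n\asymp1 .
\]
Thus $\mathcal H_n(\theta_n)\to0$ implies $|z_n|\asymp1$. Consequently
\[
D_n^2=m_n^2\sigma_n^2+(\mu_2\gamma_0+o(1))n\asymp n .
\]
Further, $\bar w-\E w_1=O_P(n^{-1/2})=o_P(m_n)$, and $n^{-1}\sum(w_i-\bar w)^2\to\mu_2$ in probability. In the multinomial case the latter sum is Pearson's statistic, with mean $n-1$ and variance at most $2n$. So $|R|\ge c$ and $\|u\|\ge c$ with probability tending to one. Lemma \ref{swap}(b) gives $P(|V-1|\ge cn^{d-1/2})\ge c$, and the lower bounds follow from (\ref{rev1}) and (\ref{rev3}).

For the classical pivot, $V=1$, $S_3=B_n$ and $S_4\le C/n$. Lemmas \ref{edge} and \ref{reg} give $\Delta=O(n^{-1/2})$. They also give $\Delta^\pm=O(1/n)$, because $\Phi'''$ is even. $\square$

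\subsection*{Proof of Proposition \ref{roles}}
(A) By (\ref{wiener}), $S_4\ge c\|v\|_4^4\ge c\|v\|^4/n\ge cV^2/n$. Hence $Q\ge c/n$, and (\ref{rev1}) applies.

(B) In (\ref{form}) let $y$ be the indicator of $\{1,\dots,\lfloor\delta n\rfloor\}$, and let $s=\lambda\delta^{-1/3-d}n^{-1/2-d}$ with $\lambda\geq0$. By (\ref{facts}) for the sample size $\lfloor\delta n\rfloor$,
\[
\|sb(y)\|\le C\lambda\delta^{1/6},\qquad\|sb(y)\|_\infty\le C\lambda\delta^{-1/3}n^{-1/2},\qquad\sum_j(sb(y)_j)^3\ge c\lambda^3n^{-1/2}.
\]
Thus $\sqrt nN^3S_3$ is positive at $\lambda=0$ and is at most $C(1+\lambda+\lambda^2)-c\lambda^3$. It has a zero that is bounded independently of $\delta$. Take this $\lambda$, and choose $N$ so that $V=1$. Then $N=1+O(\delta^{1/6})$ and $s\|y\|_1\sigma_n/n=O(\delta^{2/3-d})$. For a small fixed $\delta$ we get $R\ge r$, regularity, and $S_4\le\|b(v)\|_\infty^2=O(1/n)$. Lemma \ref{edge} completes the proof. $\square$

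\subsection*{Proof of Theorem \ref{condL}}
(A) Condition on a multiset with $|R|\ge r$. As $\Delta^*$ is unchanged by $v\mapsto-v$, assume that $R\ge r$. Let $\delta>0$ be a small constant.

If $\|u\|\ge\delta n^{-1/6}$, Lemma \ref{swap}(b) gives $|V-1|\ge c\delta n^{d-2/3}$ with probability at least $c$. Otherwise, Markov's inequality gives $\|\hat u\|\le2\sqrt{\gamma_0}\,\delta n^{-1/6}$ with probability at least $1/2$. On that event either $V>2$ or, by Lemma \ref{skew},
\[
S_3\ge(c-C\delta^3)n^{-1/2}.
\]
For small $\delta$, (\ref{rev3}) proves the assertion in every case.

(B) In (\ref{form}) take $y=\one_{\{J\}}$ with $J$ uniform on $\{1,\dots,n\}$, and let $s=(B_n/\alpha)^{1/3}$ and $N^2=1+s^2\gamma_0$. Then $|s|\asymp n^{-1/6}$ and $NR=1-s\sigma_n/n\to1$, and $b(v)$ is regular by Lemma \ref{reg}. The two pure cubic terms of $S_3$ cancel. For every value of $J$, (\ref{facts}) and (\ref{gi}) give
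\begin{gather*}
|S_3|\le C(|s|+s^2)\|b^0\|_\infty=O(n^{-2/3}),\qquad S_4\le C(n^{-1}+s^4)=O(n^{-2/3}),\\
|V-1|=2|sg_J|/N^2=O(n^{d-2/3}).
\end{gather*}
Now apply Lemma \ref{edge}. $\square$

\subsection*{Proof of Theorem \ref{condS}}
(A) As before, condition on a multiset with $R\ge r$. Let $\omega=\delta n^{-5/6}$, with $\delta$ small. If every permutation has $\Delta^*>\omega$, there is nothing to prove. Otherwise, by (\ref{rev3}), some permutation has $V\le2$ and $|S_3|+S_4\le C\omega$. For this permutation, (\ref{wiener}) gives
\[
\|u\|_4^4\le16\|v\|_4^4\le C\omega .
\]
Lemma \ref{skew} shows that either $\|\hat u\|>\delta_0$ or $\|\hat u\|\sqrt\omega\ge cn^{-1/2}$. In both cases, (\ref{wiener}) gives $\|u\|^2\ge c/(n\omega)$ for large $n$. These two bounds on $u$ depend only on the multiset, and they imply that
\[
\|u\|^4/\|u\|_4^4\ge c/(n^2\omega^3)=c\delta^{-3}\sqrt n\ge\sqrt n
\]
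for small $\delta$. By Lemma \ref{swap}(c), $|V-1|\ge cn^{-2/3}$ with probability at least $c$. On this event (\ref{rev3}) gives $\Delta^*\ge\omega$.

(B) Let $k=\lfloor\delta\sqrt{n/L}\rfloor$, and let $y$ be the indicator of a uniformly random $k$-subset $J$ of $\{1,\dots,n\}$. Let $\mathcal E$ be the event that $J\subset[L+1,n-L]$ and the points of $J$ are more than $L$ apart. For a small $\delta=\delta(\epsilon)$ and large $n$,
\[
P(\mathcal E^c)\le2Lk/n+k^2L/(n-1)\le\epsilon .
\]
Use primes for quantities computed with the truncated coefficients $a'_j=a_j\one(j\le L)$, keeping $\sigma_n$ unchanged. On $\mathcal E$ the intervals $[i-L,i]$, $i\in J$, are disjoint. They lie in $[1,n-L]$, where $b'(\one)$ is constant. Hence $V'$, $S_3'$ and $S_4'$ do not depend on $J$ on this event.

In (\ref{form}) take $s=\lambda(k\sqrt n)^{-1/3}$. On $\mathcal E$, uniformly for bounded $\lambda$,
\[
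\sqrt nN^3S_3'=1+o(1)+O\big(k|s|n^{-1/2}+ks^2\big)-\lambda^3\sum_j(a_j')^3=1-\lambda^3\alpha+o(1).
\]
Choose a bounded $\lambda$ for which $S_3'=0$, and then $N$ for which $V'=1$. Since $k|s|n^{-1/2}+ks^2\to0$, we have $N\to1$ and $R\to1$. Moreover,
\[
S_4'\le C(n^{-1}+ks^4)\le C_\epsilon L^{1/6}n^{-5/6}.
\]
By Young's inequality, $\|b(v)-b'(v)\|\le n^{-2}\|v\|=O(n^{-2})$. So $V$, $S_3$ and $S_4$ differ from their primed versions by $O(n^{-2})$.

As $kL=o(n)$, at least $n/2$ coordinates of $b(v)$ are of exact order $n^{-1/2}$. Cram\'er's condition implies that $|\E e^{ix\zeta_1}|\le\exp\{-c\min(x^2,1)\}$ for all $x$, so $b(v)$ is regular. Lemma \ref{edge} now gives $\Delta^*\le C_\epsilon L^{1/6}n^{-5/6}$ on $\mathcal E$. $\square$

\end{document}
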